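\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\J}{\mathcal J}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}

\title{The Limits of Symmetry Transfer in Narrow Layer-Peeled Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layer-peeled model of next-token prediction, Du, He, and Su proved that cyclically symmetric targets on $m$ tokens force circulant global minimizers, provided that the hidden dimension is at least $m$ and the norm constraints are active. We show that in smaller dimensions, symmetric models can be almost as bad as guessing. For every $\varepsilon>0$ there are constants $d_0$ and $c>0$ such that, for all large $m$, some cyclic target is fitted in dimension $d_0$ with vanishing KL divergence and perplexity at most $m^{\varepsilon}$. On the same target, every model of dimension at most $m^{c}$ with a circulant logit matrix or Gram matrix has perplexity at least $m^{1-\varepsilon}$. For any fixed $c<1/8$, dimension $11$ already suffices for a loss gap of order $\log m$. The narrow model uses norms exponential in a power of $m$, while the lower bound allows arbitrary norms. A second construction, for infinitely many $m$, gives a superpolynomial gap in dimension with embeddings of root-mean-square norm $m^{o(1)}$. Conversely, on any cyclic target, every model of fixed dimension $d\ge2$ is matched within one nat by a circulant model of dimension $m^{1-1/d+o(1)}$. The worst-case price of cyclic symmetry is therefore polynomial in the vocabulary size.
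\end{abstract}

\section{Introduction}

A language model predicts the next token by comparing a context embedding with one output vector per token. When the tokens lie on a cycle, as weekdays do, it is natural to expect these vectors to inherit the rotational symmetry of the data. \citet{du2026} made this expectation a theorem for the layer-peeled program
\begin{equation}\label{eq:program}
\min_{W\in\R^{m\times d},\,H\in\R^{d\times m}}\ \J(WH):=\frac1m\sum_{j}\mathcal L\big(\sigma((WH)_{:,j}),Y_{:,j}\big)
\quad\text{s.t.}\quad \|W\|_F^2\le E_W,\ \ \|H\|_F^2\le E_H .
\end{equation}
Here $\sigma$ is the softmax, $\mathcal L$ is the cross-entropy, and the columns of $Y$ are the cyclic shifts of a nonuniform distribution $\boldsymbol y$. If $d\ge m$ and both constraints are active at every minimizer, they show that $WH$, $WW^\top$, and $H^\top H$ are circulant at every minimizer. They leave open the regime $d<m$, which is the one that a full vocabulary occupies.

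There is good reason to hope for an approximate extension. Every irreducible real representation of a cyclic group has dimension at most two, so circulant models are available at all widths. Under squared error they are also essentially optimal: by the Eckart--Young theorem, the leading Fourier modes of a circulant matrix give a circulant approximation of rank at most $d+1$ that is as good as any approximation of rank $d$. Cyclic symmetry then costs one extra dimension.

In this paper, we ask what it costs under cross-entropy. We call $d$ the \emph{width}, and we call a model \emph{symmetric} if at least one of the three matrices above is circulant. We present two findings.

\vspace{0.5em}
\noindent{\bf Symmetry Breaking I: Constant width can beat polynomial width.}
For all large $m$, there is a cyclic target that width $11$ fits almost exactly, with perplexity $m^{1/2+o(1)}$, while every symmetric model of width $m^{1/16}$ has perplexity at least $m^{3/4-o(1)}$. A polynomial gap in perplexity is possible against width $m^c$ for every fixed $c<1/8$. With a larger constant width and a smaller $c$, the two perplexities become $m^{\varepsilon}$ and $m^{1-\varepsilon}$. This is essentially the largest possible gap, since the uniform predictor is symmetric and has perplexity $m$. The narrow model needs budgets $E_W,E_H$ that, in our construction, are exponential in a power of $m$.

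\vspace{0.5em}
\noindent{\bf Symmetry Breaking II: A superpolynomial gap survives at moderate norms.}
For infinitely many $m$, there is a cyclic target that is fitted almost exactly at width $\log^2m$ by embeddings of root-mean-square norm $m^{o(1)}$. Symmetric models need width $(\log m)^{\Omega(\log\log m/\log\log\log m)}$ to come within one nat of this loss.
\vspace{0.5em}

These findings are stated in Theorems~\ref{thm:main} and~\ref{thm:moderate}, and Theorem~\ref{thm:upper} gives upper bounds. To summarize them, let $P_d(m)$ be the least $D$ such that, for every cyclic target, every model of width $d$ is matched within one nat by a symmetric model of width $D$, with no restriction on norms. Then
\begin{equation}\label{eq:price}
m^{1/8-o(1)}\le P_d(m)\le m^{1-1/d+o(1)}\qquad\text{for every fixed }d\ge11 .
\end{equation}

The mechanism behind the first finding is a difference between real and complex exponentials. The matrix $\Lambda^{-(x-j)}$ has rank one, and for real $\Lambda>1$ it can switch a large logit pattern off across a long arc of tokens. A symmetric model is built from exponentials of modulus one, and a short sum of these cannot grow quickly just outside an arc on which it is small. We put a little target mass on a long arc, which keeps any competitive symmetric model small there. We put the remaining mass just outside the arc, on a pattern that can be resolved only with large logits.

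\subsection{Related Work}

The layer-peeled model was introduced by \citet{fang2021} to study neural collapse~\citep{papyan2020}. The closest work on symmetry at limited rank is that of \citet{chlon2026}. For bilinear predictors under squared error, they compute the exact loss incurred when the rank cuts through an irreducible block. They observe that the full symmetric group admits no useful symmetric head of small dimension, and they report experiments in which asymmetric heads win under a peaked softmax. Block cutting accounts for at most one dimension in a cyclic group, so our gaps have a different cause. We know of no earlier gap in width that grows with $m$ for cyclic targets under cross-entropy. Work on the softmax bottleneck~\citep{yang2018,zucchet2026} bounds the width of unrestricted models. \citet{dvirliu2020} show that changing few entries of a circulant matrix lowers its rank to $o(m)$, which does not by itself control the cross-entropy.

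Our proofs borrow several ideas. The comparison of a thin and a thick neighborhood of a bilinear surface is inspired by the separation of sign-rank from discrepancy due to \citet{hatami2022}. Lemma~\ref{lem:step} is a weak discrete form of known growth bounds for exponential sums, and its proof uses the method of \citet{halasz1983}; see \citet{kos2008}, \citet{erdelyi2016}, and \citet{zhang2026} for sharper inequalities. The second construction uses the set system of \citet{frankl1981}. It isolates one set by multiplying a character by an affine form, an idea taken from the private information retrieval scheme of \citet{dvirgopi2016}. The upper bounds combine standard tools: sampling of Fourier coefficients~\citep{bruck1992} and orderings with low crossing number~\citep{chazelle1989}. Related norm bounds for geometric set systems appear in \citet{matousek2020}.

\subsection{Preliminaries}

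\paragraph{Cyclic targets.}
Tokens $x$ and contexts $j$ range over $\{0,\dots,m-1\}$, and $Y_{x,j}=y_{x-j}$ with the subscript taken modulo $m$. A matrix is circulant if it commutes with the cyclic shift $\Pi$. We write $\mathcal L(\boldsymbol q,\boldsymbol y)=-\sum_sy_s\log q_s$ and $\Ent(\boldsymbol y)=\mathcal L(\boldsymbol y,\boldsymbol y)$, with natural logarithms. Thus $\J(Z)-\Ent(\boldsymbol y)\ge0$ is the average KL divergence, and $\exp(\J(Z))$ is the perplexity. Our objective is that of \citet{du2026} divided by $m$.

\paragraph{Models.}
A model of width $d$ is a pair $(W,H)\in\R^{m\times d}\times\R^{d\times m}$. The nuclear norm satisfies $\|WH\|_*\le\|W\|_F\|H\|_F$. Conversely, a compact SVD $Z=U\Sigma V^\top$ gives the \emph{balanced factorization} $W=U\Sigma^{1/2}$, $H=\Sigma^{1/2}V^\top$, which has width $\operatorname{rank}Z$ and satisfies $\|W\|_F^2=\|H\|_F^2=\|Z\|_*$. After rescaling, it meets any budgets with $\sqrt{E_WE_H}\ge\|Z\|_*$. Its Gram matrices are $(ZZ^\top)^{1/2}$ and $(Z^\top Z)^{1/2}$, which are circulant whenever $Z$ is.

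\begin{definition}[Symmetric Model]
A model $(W,H)$ is symmetric if at least one of $WH$, $WW^\top$, and $H^\top H$ is circulant.
\end{definition}

\paragraph{Exponential sums.}
Let $\e(t)=\exp(2\pi\mathrm it)$. An \emph{exponential sum of order $D$} is a function $f(s)=\sum_{i=1}^Dc_i\zeta_i^s$ on $\Z$ with $c_i\in\mathbb C$ and $|\zeta_i|=1$. For a finitely supported $\nu:\Z\to\R$, we write $\langle\nu,f\rangle=\sum_s\nu(s)f(s)$ and $\widehat\nu(\theta)=\sum_s\nu(s)\e(\theta s)$.

\section{Symmetry Breaking I: Constant Width}

\begin{theorem}[Constant Width Versus Polynomial Width]\label{thm:main}
Fix an integer $k\ge1$ and a real number $0<c<1/(2(k+1)^2)$, and let $d_k=2(k+1)^2+3$. For every sufficiently large $m$, there is a distribution $\boldsymbol y$ with
\[
\Ent(\boldsymbol y)=\Big(\frac1{k+1}+2c(k-1)\Big)\log m+O(\log\log m)
\]
whose cyclic target has the following properties.
\begin{itemize}
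\item[(i)] Some model of width $d_k$ with $\|W\|_F\|H\|_F\le\exp(m^{3c})$ satisfies $\J(WH)\le\Ent(\boldsymbol y)+o(1)$.
\item[(ii)] Every symmetric model of width at most $m^c$, whatever its norms, satisfies
\[
\J(WH)\ge\big(1-2c(k^2+1)\big)\log m-O(\log\log m).
\]
\end{itemize}
The implied constants depend only on $k$ and $c$.
\end{theorem}

Taking $k=1$ gives $d_1=11$, entropy $(1/2+o(1))\log m$, and symmetric loss at least $(1-4c-o(1))\log m$, for any $c<1/8$. Given $0<\varepsilon<1$, taking $k=\lceil2/\varepsilon\rceil$ and $c=\varepsilon/(8(k+1)^2)$ gives perplexities at most $m^\varepsilon$ and at least $m^{1-\varepsilon}$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~1 constructs the target from a distribution that lies close to a bilinear surface, together with a thickened version of that distribution. Step~2 builds the narrow model. Step~3 shows that the thin and thick distributions have nearly equal Fourier transforms. Step~4 deduces that a competitive symmetric model cannot tell them apart, so it pays the entropy of the thick one. We call a quantity \emph{negligible} if it is $m^{-\omega(1)}$.

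\paragraph{Step 1 (Constructing the target).}
Set
\[
\lambda=\lceil\log m\rceil,\qquad K=m^{2c}\lambda^5,\qquad
R=\lambda^{-4}\big(mK^{k^2-1}\big)^{1/(2k(k+1))},\qquad T=R^2/K^2 .
\]
The ratio $R/K$ equals $m^{\kappa+o(1)}$, where $\kappa=(1-2c(k+1)^2)/(2k(k+1))>0$. Hence $R\ge K$ and $T\ge\lambda$ for large $m$.

Let $g_a(t)=a^{-1}\exp(-\pi t^2/a^2)$. For a vector or matrix argument, $g_a$ denotes the product over all entries. On points $p=(u,v,w)\in\Z^k\times\Z^k\times\Z^{k\times k}$, define
\[
\Gamma_a(p)=g_R(u)\,g_R(v)\,g_a\big(w-uv^\top/K\big),\qquad a\in\{\lambda,T\}.
\]
List the coordinates of $p$ as $p_1,\dots,p_{k^2+2k}$. Let $r_i=\lambda R$ for the coordinates of $u$ and $v$, and let $r_i=2\lambda^2R^2/K$ for those of $w$. Let $\mathcal B$ be the box $\{p:|p_i|\le r_i\text{ for all }i\}$. Outside $\mathcal B$, either an entry of $u$ or $v$ exceeds $\lambda R$ in absolute value, or an entry of $w-uv^\top/K$ exceeds $\lambda^2R^2/K\ge\lambda a$ in absolute value. By Lemma~\ref{lem:gauss}(a,b), $\Gamma_a$ has total mass $1$ up to a negligible error, and its mass outside $\mathcal B$ is negligible.

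We encode points as integers in a mixed radix. Put
\[
b_i=\lceil\lambda^2r_i\rceil,\qquad M=\prod_ib_i,\qquad \iota(p)=\sum_ip_i\,b_1\cdots b_{i-1}.
\]
The map $\iota$ is injective on $\mathcal B$ and sends it into $[-M,M]$. Moreover,
\begin{equation}\label{eq:M}
M=\Theta\big(\lambda^{4k^2+6k}R^{2k(k+1)}K^{-k^2}\big)=\Theta\big(\lambda^{-4k^2-2k}\,m/K\big),
\end{equation}
so $M\le m/K$ for large $m$.

Let $\mu_a$ be the image under $\iota$ of the normalized restriction of $\Gamma_a$ to $\mathcal B$. By the second-moment bound in Lemma~\ref{lem:gauss}(b), we have $\Ent(\mu_a)=2k\log R+k^2\log a+O(1)$. Substituting the parameters gives
\begin{align}
\Ent(\mu_\lambda)&=\Big(\frac1{k+1}+2c(k-1)\Big)\log m+O(\log\lambda),\label{eq:thin}\\
\Ent(\mu_T)&=\log m-(k^2+1)\log K+O(\log\lambda).\label{eq:thick}
\end{align}
Finally, let $n=\lfloor m/\lambda^2\rfloor$, $I=\{M+1,\dots,M+2n\}$, and $\eta=\lambda^{-2}$. The integers in $[-M,M+2n]$ are distinct modulo $m$, and we define
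\[
\boldsymbol y=(1-\eta)\,\mu_\lambda+\eta\,\mathrm{Unif}(I).
\]
Since $\eta\log m\to0$, we have $\Ent(\boldsymbol y)=\Ent(\mu_\lambda)+o(1)$. With \eqref{eq:thin}, this gives the stated entropy.

\paragraph{Step 2 (Fitting the target at width $d_k$).}
Write each $x\in\{0,\dots,m-1\}$ uniquely as $x=\iota(p(x))+Mt(x)$, where $0\le p_i(x)<b_i$ and $t(x)=\lfloor x/M\rfloor$. Call a context $j$ \emph{good} if
\[
M\le j<m-M-2n\qquad\text{and}\qquad r_i\le p_i(j)\le b_i-1-r_i\quad\text{for all }i .
\]
The digits are uniformly distributed on each block of $M$ consecutive integers, so all but an $O(\lambda^{-2})$ fraction of the contexts are good. For a good $j$, adding a point of $\mathcal B$ causes no carry:
\begin{equation}\label{eq:carry}
p(j+\iota(p))=p(j)+p\quad\text{and}\quad t(j+\iota(p))=t(j)\qquad(p\in\mathcal B).
\end{equation}
In addition, $j+s<m$ and $t(j+s)>t(j)$ for every $s\in I$.

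Let $\Lambda=m^4$ and $\Phi(x,j)=1+\log\big(m^2\,\Gamma_\lambda(p(x)-p(j))\big)$. For a good $j$, define
\begin{equation}\label{eq:Z}
Z_{x,j}=\Lambda^{-\tau}\,\Phi(x,j)-\Lambda^{-2\tau},\qquad\text{where }\tau=t(x)-t(j).
\end{equation}
Set all other columns of $Z$ to zero.

\emph{Rank.} Write $p(x)=(u,v,w)$, $p(j)=(u',v',w')$, and $X=w-uv^\top/K$. Then
\[
(w-w')-\frac{(u-u')(v-v')^\top}{K}=X+\frac{uv'^\top+u'v^\top}{K}-\Big(w'+\frac{u'v'^\top}{K}\Big).
\]
The function $\Phi$ is a linear combination of $1$, $\|u-u'\|^2$, $\|v-v'\|^2$, and the squared Frobenius norm of this matrix. Expanding the squares shows that, for every $j$, the function $\Phi(\cdot,j)$ lies in the span of
\[
1,\quad\|u\|^2,\quad\|v\|^2,\quad\|X\|_F^2,\quad\text{and the entries of }\ u,\ v,\ X^\top u,\ Xv,\ X,\ uv^\top .
\]
These are $2k^2+4k+4$ functions of $x$. Multiplication by $\Lambda^{-\tau}$ only rescales rows and columns, and the last term of \eqref{eq:Z} has rank one. Thus $\operatorname{rank}Z\le2k^2+4k+5=d_k$.

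\emph{Norm.} The entries of $u-u'$, $v-v'$, $w-w'$, and $(u-u')(v-v')^\top$ are at most $M$ in absolute value, so $|\Phi|\le m^3$ for large $m$. Also, $|\tau|\le m/M=m^{2c+o(1)}$ by \eqref{eq:M}. Therefore $\|Z\|_*\le\sum_{x,j}|Z_{x,j}|\le2m^2\Lambda^{2m/M}\le\exp(m^{3c})$.

\emph{Loss.} In a good column, the bound $|\Phi|\le m^3$ gives
\[
Z_{x,j}=\log\big(m^2\Gamma_\lambda(p(x)-p(j))\big)\ \text{ if }\tau=0,\qquad
|Z_{x,j}|\le1\ \text{ if }\tau\ge1,\qquad
Z_{x,j}\le0\ \text{ if }\tau\le-1 .
\]
Tokens with $\tau=0$ have distinct digit vectors. Hence
\[
\sum_x\exp(Z_{x,j})\le m^2\sum_p\Gamma_\lambda(p)+3m=(1+o(1))m^2 .
\]
By \eqref{eq:carry}, the $\mu_\lambda$-average of $Z_{j+s,j}$ over $s$ is $2\log m-\Ent(\mu_\lambda)+o(1)$. For $s\in I$ we have $Z_{j+s,j}\ge-1$. The loss in a good column is therefore at most
\[
2\log m-(1-\eta)\big(2\log m-\Ent(\mu_\lambda)\big)+o(1)=\Ent(\boldsymbol y)+o(1).
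\]
The remaining columns have loss $\log m$ and contribute $O(\lambda^{-2}\log m)=o(1)$ to the average. The balanced factorization of $Z$ proves (i).

\paragraph{Step 3 (Comparing the thin and thick distributions).}
We claim that
\begin{equation}\label{eq:bias}
\sup_{\theta\in\R}\big|\widehat\mu_\lambda(\theta)-\widehat\mu_T(\theta)\big|=O(1/K).
\end{equation}
Fix $\theta$. Since $\iota$ is linear, we can write
\[
\e(\theta\iota(p))=\e\big(\alpha^\top u+\alpha'^\top v+\langle\beta,w\rangle_F\big),
\]
where all entries of $\beta\in\R^{k\times k}$ lie in $[-1/2,1/2]$. Removing the truncation and normalization in $\mu_a$ introduces a negligible error. Summing over $w$ by Lemma~\ref{lem:gauss}(a), we obtain, up to a negligible error,
\[
\widehat\mu_\lambda(\theta)-\widehat\mu_T(\theta)=\Big(\exp(-\pi\lambda^2\|\beta\|_F^2)-\exp(-\pi T^2\|\beta\|_F^2)\Big)\,S,
\]
where
\[
S=\sum_{u,v}g_R(u)g_R(v)\,\e\big(\alpha^\top u+\alpha'^\top v+u^\top\beta v/K\big).
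\]
Let $\delta=|\beta_{ii'}|$ be the largest absolute entry of $\beta$. If $\delta=0$, the factor multiplying $S$ vanishes. Otherwise it lies between $0$ and $\min\{1,\pi k^2T^2\delta^2\}=O(\min\{1,T\delta\})$.

To bound $S$, fix all variables other than $u_i$ and $v_{i'}$, and apply Lemma~\ref{lem:gauss}(c) with $a=R$ and $\omega=\beta_{ii'}/K$. The fixed variables have total weight $O(1)$, so
\[
|S|=O\Big(\frac1R+\frac\delta K+\frac{K}{R^2\delta}\Big).
\]
The product of the two bounds is $O(1/R+1/K+TK/R^2)=O(1/K)$, which proves \eqref{eq:bias}.

\paragraph{Step 4 (Bounding the loss of symmetric models).}
Let $(W,H)$ be symmetric of width at most $m^c$. We may assume that $\J(WH)\le\log m$. Take $\boldsymbol z$ from Lemma~\ref{lem:sym}, and let $f(s)=\log\sigma(\boldsymbol z)_s$, extended periodically to $\Z$. Then $f\le0$. Since $f$ differs from $\boldsymbol z$ by a constant, it is an exponential sum of order $D\le2m^c$. We have
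\begin{equation}\label{eq:split}
\log m\ge\J(WH)\ge-(1-\eta)\langle\mu_\lambda,f\rangle+\frac{\eta}{2n}\sum_{s\in I}|f(s)| .
\end{equation}
Both terms on the right are nonnegative, so the average of $|f|$ over $I$ is at most $\lambda^3$.

Next, $16D^2M\log n\le64m/\lambda^4\le n$ for large $m$. Lemma~\ref{lem:test} therefore applies to $\nu=\mu_\lambda-\mu_T$, and \eqref{eq:bias} yields
\[
|\langle\mu_\lambda-\mu_T,f\rangle|=O\big(m^{2c}\lambda\cdot K^{-1}\cdot\lambda^3\big)=O(1/\lambda).
\]
Gibbs' inequality gives $-\langle\mu_T,f\rangle\ge\Ent(\mu_T)$. Substituting into \eqref{eq:split}, we conclude that $\J(WH)\ge\Ent(\mu_T)-o(1)$. Together with \eqref{eq:thick}, this proves (ii).
\end{proof}

\begin{corollary}[Failure of Symmetry Transfer]\label{cor:fail}
Take the target of Theorem~\ref{thm:main}, with $m$ sufficiently large, and let $d_k\le d\le m^c$. If $\sqrt{E_WE_H}\ge\exp(m^{3c})$, then every symmetric feasible pair in \eqref{eq:program} is suboptimal by at least
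\[
\frac{k}{k+1}\big(1-2c(k+1)^2\big)\log m-O(\log\log m).
\]
In particular, none of $W^*H^*$, $W^*W^{*\top}$, and $H^{*\top}H^*$ is circulant at any global minimizer. For each such $d$, the same conclusions hold for some budgets at which both constraints are active at every minimizer.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
The first claim follows by subtracting (i) from (ii). For the last claim, start with $E_W=E_H=\exp(m^{3c})$, and let $E$ be the least value of $\|W\|_F\|H\|_F$ on the compact set of minimizers. The optimal value is below $\log m$, so $E>0$. Now reduce both budgets to $E$. Rescaling a minimizer that attains $E$ shows that the optimal value is unchanged. Every new minimizer is thus an old one and satisfies $\|W\|_F\|H\|_F\ge E$. This forces both constraints to be active.
\end{proof}

\section{Symmetry Breaking II: Moderate Norms}

The switch in \eqref{eq:Z} uses very large numbers. In this section, we show that a superpolynomial gap can occur without them. Define the \emph{scale} of a model as $\|W\|_F\|H\|_F/m$. It is the product of the root-mean-square norms of the output vectors and the context embeddings.

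\begin{theorem}[A Superpolynomial Gap at Moderate Scale]\label{thm:moderate}
For infinitely many $m$, there are an integer
\[
N=(\log m)^{\Theta(\log\log m/\log\log\log m)}
\]
and a distribution $\boldsymbol y$ with $\Ent(\boldsymbol y)=\frac12\log N+o(1)$ whose cyclic target has the following properties.
\begin{itemize}
\item[(i)] Some model of width at most $\log^2m$ and scale at most $N^3$ satisfies $\J(WH)\le\Ent(\boldsymbol y)+o(1)$.
\item[(ii)] Every symmetric model of width at most $N^{1/3}$, whatever its scale, satisfies $\J(WH)\ge\frac34\log N$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}]
We find $N$ offsets such that a narrow model can fit the uniform distribution on any nonempty subset of them. We then show that symmetric models fail on a random subset.

\paragraph{Step 1 (Choosing the offsets).}
Let $q$ be a large power of two. Let $\mathcal A$ be the family of subsets of $\{1,\dots,q^3\}$ of size $q^2-1$, and let $\mathcal S$ be the family of nonempty subsets of size less than $q$. Put $N=|\mathcal A|$, $h=|\mathcal S|$, $b=h^3$, and $m=b^h$. Then $\log N=\Theta(q^2\log q)$ and $\log h=\Theta(q\log q)$, which gives the stated size of $N$. In particular, $h$ and $\log m$ are both $N^{o(1)}$.

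Let $p(x)\in\{0,\dots,b-1\}^{\mathcal S}$ be the vector of base-$b$ digits of $x$. For $A\in\mathcal A$, let $s_A$ be the integer with digit vector $e_A=(\mathbf 1\{S\subseteq A\})_{S\in\mathcal S}$. For a subfamily $\mathcal F\subset\mathcal A$ of size $n=\lceil\sqrt N\rceil$, let $\boldsymbol y$ be uniform on $\{s_A:A\in\mathcal F\}$.

\paragraph{Step 2 (Fitting every subfamily).}
Expand $\phi(t)=\prod_{i=1}^{q-1}(t-iq+1)$ as $\sum_{i<q}\phi_i\binom ti$. The coefficients are finite differences of $\phi$ at $0$, so $|\phi_i|\le2^qq^{2q}=N^{o(1)}$. For $A'\in\mathcal A$, define a sign and an affine form by
\[
\chi_{A'}(x)=\prod_{S\subseteq A',\,|S|=q-1}(-1)^{p_S(x)},\qquad
P_{A'}(p)=\frac{1}{\phi(q^2-1)}\Big(\phi_0+\sum_{S\in\mathcal S,\,S\subseteq A'}\phi_{|S|}\,p_S\Big).
\]
Set
\[
F(x,j)=\sum_{A'\in\mathcal A\setminus\mathcal F}\frac{\chi_{A'}(x)-\chi_{A'}(j)}2\,P_{A'}\big(p(x)-p(j)\big).
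\]
The part involving $\chi_{A'}(x)$ is affine in $p(j)$, and the other part is affine in $p(x)$. Hence $F$ has rank at most $2(h+1)$.

Suppose that $p(x)-p(j)=e_A$, and put $t=|A\cap A'|$. Then
\[
\chi_{A'}(x)\chi_{A'}(j)=(-1)^{\binom t{q-1}},\qquad P_{A'}(e_A)=\frac{\phi(t)}{\phi(q^2-1)} .
\]
By Lucas' theorem, $\binom t{q-1}$ is odd exactly when $t\equiv-1\pmod q$. Among these values of $t$, the polynomial $\phi$ vanishes at all except $t=q^2-1$. Only $A'=A$ can therefore contribute, and
\begin{equation}\label{eq:isolate}
F(x,j)^2=\mathbf 1\{A\notin\mathcal F\}.
\end{equation}
To exclude all other digit differences, define
\[
G(p)=\sum_ip_{\{i\}}(p_{\{i\}}-1)+\Big(\sum_ip_{\{i\}}-q^2+1\Big)^2+\sum_{S\in\mathcal S,\,|S|\ge2}\big(p_S-p_{S\setminus\{\max S\}}\,p_{\{\max S\}}\big)^2 .
\]
On integer vectors, $G$ takes nonnegative integer values and vanishes exactly at the vectors $e_A$. It has $O(h)$ summands, each a polynomial of degree at most four in at most three linear forms. Thus the matrix $G(p(x)-p(j))$ has rank $O(h)$.

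If no digit of $j$ equals $b-1$, put
\[
Z_{x,j}=-2\log m\,\big(F(x,j)^2+G(p(x)-p(j))\big).
\]
In such a column, adding any $s_A$ causes no carry. By \eqref{eq:isolate}, the logits are $0$ on the support of $Y_{:,j}$ and at most $-2\log m$ elsewhere, so the loss is at most $\log(n+1/m)$. Set the other columns to zero. They form a fraction at most $h/b$ of all columns and contribute at most $h^{-2}\log m=o(1)$.

The rank of $Z$ is $O(h^2)$, which is at most $\log^2m=9h^2\log^2h$ for large $q$. Its entries are at most $N^{2+o(1)}$ in absolute value. Hence $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F\le mN^3$, and (i) holds for every $\mathcal F$.

\paragraph{Step 3 (Counting symmetric models).}
Let $D=\lfloor N^{1/3}\rfloor$. For $\boldsymbol z\in\R^m$ with at most $D$ nonzero Fourier coefficients, let
\[
U(\boldsymbol z)=\{A\in\mathcal A:\sigma(\boldsymbol z)_{s_A}\ge N^{-7/8}\},\qquad\text{so that }|U(\boldsymbol z)|\le N^{7/8}.
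\]
If $\mathcal L(\sigma(\boldsymbol z),\boldsymbol y)<\frac34\log N$, Markov's inequality gives $|U(\boldsymbol z)\cap\mathcal F|\ge n/7$.

There are at most $(m+1)^D$ choices of Fourier support. For each, the sets $U(\boldsymbol z)$ are superlevel sets of functions in a real vector space of dimension at most $D$. They have VC dimension at most $D+1$, so Sauer's lemma bounds their number by $(N+1)^{D+1}$. The total number of possible sets is therefore $\exp(O(D\log m))=\exp(o(n))$.

Choose $\mathcal F$ uniformly at random. For each possible set $U$,
\[
\mathbb P\big(|U\cap\mathcal F|\ge n/7\big)\le2^n(|U|/N)^{n/7}\le2^nN^{-n/56}\le\exp(-n)
\]
when $N$ is large. By a union bound, some $\mathcal F$ avoids all these events. Lemma~\ref{lem:sym} then gives (ii).
\end{proof}

\section{Restoring Symmetry by Widening}

We now bound the price of symmetry from above. Part (a) below shows that the scale in Theorem~\ref{thm:moderate} cannot be lowered beyond $N^{1/6-o(1)}$. Part (b) shows that the width $m^c$ in Theorem~\ref{thm:main} cannot be raised to $m^{1-o(1)}$, and it completes the proof of \eqref{eq:price}.

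\begin{theorem}[Widths That Suffice for Symmetric Models]\label{thm:upper}
Let $m\ge2$ and $0<\varepsilon\le1$. Consider any cyclic target and any model $(W,H)$ of width $d$ and scale $B$. In each case below, there is a model of width at most $D$ whose logit matrix and Gram matrices are all circulant and whose loss is at most $\J(WH)+\varepsilon$.
\begin{itemize}
\item[(a)] $D=16B^2\varepsilon^{-2}\log(2m)+2$. In this case, the new model has scale at most $B$.
\item[(b)] $D=C_d\,m^{1-1/d}\varepsilon^{-2}\log^5(2m/\varepsilon)$, provided that $d\ge2$. Here $C_d$ depends only on $d$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Step~1 sparsifies any logit matrix of small nuclear norm. Step~2 shows that clipping a narrow model produces such a matrix.

\paragraph{Step 1 (Sampling frequencies).}
Let $Z$ be any matrix with $\|Z\|_*\le mB$. Its average $\bar Z=\frac1m\sum_t\Pi^tZ\Pi^{-t}$ is circulant, and by convexity neither its loss nor its nuclear norm is larger. Write its first column as $z_s=\sum_\xi c_\xi\e(\xi s/m)$. Then $B':=\sum_\xi|c_\xi|=\|\bar Z\|_*/m\le B$, and we may assume that $B'>0$.

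Draw $r=\lfloor8B^2\varepsilon^{-2}\log(2m)\rfloor+1$ frequencies $\xi_i$ independently with probabilities $|c_\xi|/B'$, and put
\[
z'_s=\frac{B'}r\sum_{i=1}^r\operatorname{Re}\Big(\frac{c_{\xi_i}}{|c_{\xi_i}|}\,\e(\xi_is/m)\Big).
\]
Hoeffding's inequality gives $\mathbb P(|z'_s-z_s|>\varepsilon/2)\le2\exp(-r\varepsilon^2/(8B^2))<1/m$ for each $s$. Some outcome therefore satisfies $\|\boldsymbol z'-\boldsymbol z\|_\infty\le\varepsilon/2$, and its loss exceeds that of $\bar Z$ by at most $\varepsilon$. The circulant matrix generated by $\boldsymbol z'$ has rank at most $2r$ and nuclear norm at most $mB$. Its balanced factorization proves (a).

\paragraph{Step 2 (Clipping the logits).}
Let $A_{x,j}=\log\sigma((WH)_{:,j})_x$, $L=\log(2m/\varepsilon)$, and $A'=\max\{A,-L\}$ entrywise. Since $A'\ge A$ and $\sum_x\exp(A'_{x,j})\le1+\varepsilon/2$, we have $\J(A')\le\J(WH)+\varepsilon/2$. Also,
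\[
A'=-\int_0^LQ^{(t)}\,dt,\qquad Q^{(t)}_{x,j}=\mathbf 1\{A_{x,j}<-t\}.
\]
Each column of $Q^{(t)}$ records which rows of $W$ lie in a half-space of $\R^d$. Order the rows as in Lemma~\ref{lem:cw}, and append zero rows to reach a power of two below $2m$. Each column now changes value at most $\ell=O_d(m^{1-1/d})$ times.

Expand the columns in the orthonormal Haar basis. There are at most $2m/2^i$ nonconstant basis vectors with support of length $2^i$. A column has a nonzero coefficient on at most $\ell$ of them, and each coefficient is at most $2^{i/2}$ in absolute value. This level of the expansion thus has rank at most $2m/2^i$ and squared Frobenius norm at most $m\ell2^i$, so its nuclear norm is at most $m\sqrt{2\ell}$. The constant basis vector contributes at most $m$.

Summing over levels and integrating over $t$ gives $\|A'\|_*=O(m\sqrt\ell\,L^2)$. Applying Step~1 to $A'$ with accuracy $\varepsilon/2$ proves (b).
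\end{proof}

\section{Conclusions}

The symmetry transfer theorem for cyclic targets has no general extension to narrow models, even in an approximate form. At large budgets, global minimizers of constant width can fit a cyclic target almost exactly, while all symmetric models of polynomially larger width stay within $\varepsilon\log m$ nats of guessing. The price of cyclic symmetry, which is one dimension under squared error, is polynomial in the vocabulary size under cross-entropy.

Our targets are designed for this purpose and our bounds are asymptotic, so they do not say that symmetry breaks for weekdays or months. We also have not determined the exponent in \eqref{eq:price}, which lies between $1/8$ and $1-1/d$. Two further questions remain. One is whether constant width can beat polynomial width with budgets that are polynomial in $m$. The other is to find the smallest constant width at which a polynomial gap occurs.

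\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Symmetric Models Are Fourier Sparse]\label{lem:sym}
For a cyclic target and a symmetric model $(W,H)$ of width $D$, there is a vector $\boldsymbol z\in\R^m$ with at most $D$ nonzero Fourier coefficients such that $\mathcal L(\sigma(\boldsymbol z),\boldsymbol y)\le\J(WH)$.
\end{lemma}

\begin{proof}
As in \citet{du2026}, let $Z=WH$ and $\bar Z=\frac1m\sum_t\Pi^tZ\Pi^{-t}$. The function $\J$ is convex and invariant under conjugation by $\Pi$, so $\J(\bar Z)\le\J(Z)$. The matrix $\bar Z$ is circulant, and we take $\boldsymbol z$ to be its first column. The number of nonzero Fourier coefficients of $\boldsymbol z$ equals $\operatorname{rank}\bar Z$.

If $Z$ is circulant, then $\bar Z=Z$. If $WW^\top$ is circulant, then the column space of $W$ is invariant under $\Pi$ and contains every column of $\bar Z$. If $H^\top H$ is circulant, the same argument applies to the rows. In each case, $\operatorname{rank}\bar Z\le D$.
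\end{proof}

\begin{lemma}[One-Step Extrapolation]\label{lem:step}
Let $f$ be an exponential sum of order $D\ge1$. Let $n\ge3$, and suppose that $\rho:=16D^2(\log n)/n\le1$. Then, for every $a\in\Z$ and either choice of sign,
\[
|f(a)|^2\le\rho\sum_{s=1}^n|f(a\pm s)|^2 .
\]
\end{lemma}

\begin{proof}
Translation and reflection preserve the order, so we may take $a=0$ and the plus sign. Let $\ell=\lfloor n/D\rfloor\ge n/(2D)$ and $r=1-(\log n)/\ell\in(0,1)$. Consider the polynomial
\[
h(X)=(1-X)\sum_{i=0}^{\ell-1}(rX)^i=\frac{1-X}{1-rX}\,(1-r^\ell X^\ell).
\]
It has degree $\ell$, with $h(0)=1$ and $h(1)=0$. On the unit circle,
\[
|1-rX|^2=(1-r)^2+r|1-X|^2\ge\tfrac14(1+r)^2|1-X|^2 .
\]
Since $2/(1+r)\le2-r$ and $r^\ell\le1/n\le1-r$, it follows that $|h|\le(2-r)^2\le\exp(2(\log n)/\ell)$ there.

Write $f(s)=\sum_ic_i\zeta_i^s$ and $P(X)=\prod_ih(X/\zeta_i)=\sum_{s=0}^nP_sX^s$. Then $P_0=1$, and $|P|^2\le\exp(\rho/2)$ on the unit circle. Parseval's identity gives $\sum_{s\ge1}|P_s|^2\le\exp(\rho/2)-1\le\rho$. Finally, $\sum_sP_sf(s)=\sum_ic_iP(\zeta_i)=0$. Thus $f(0)=-\sum_{s\ge1}P_sf(s)$, and the Cauchy--Schwarz inequality completes the proof.
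\end{proof}

\begin{lemma}[Testing an Exponential Sum Next to an Interval]\label{lem:test}
Let $D,M\ge1$ and $n\ge3$ be integers with $16D^2M\log n\le n$, and let $I=\{M+1,\dots,M+2n\}$. If $f$ is an exponential sum of order $D$ and $\nu:\Z\to\R$ is supported in $[-M,M]$, then
\[
|\langle\nu,f\rangle|\le90\,D^2\log n\cdot\|\widehat\nu\|_\infty\cdot\frac1{2n}\sum_{s\in I}|f(s)| .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be as in Lemma~\ref{lem:step}, so that $\rho M\le1$. Each point of $I$ has at least $n$ points of $I$ on one side. Lemma~\ref{lem:step} therefore gives
\[
\max_I|f|^2\le\rho\sum_I|f|^2\le\rho\,\max_I|f|\,\sum_I|f| .
\]
Hence $\max_I|f|\le\rho\sum_I|f|$, and so $\sum_I|f|^2\le\rho\big(\sum_I|f|\big)^2$.

Extend $I$ to $I'=\{1-M,\dots,M+2n\}$ by adding $2M$ points, one at a time. By Lemma~\ref{lem:step}, each addition multiplies the sum of squares by at most $1+\rho$. Thus
\[
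\sum_{I'}|f|^2\le\exp(2)\,\rho\,\Big(\sum_I|f|\Big)^2 .
\]
The function $g(a)=\sum_s\nu(s)f(a+s)$ is also an exponential sum of order $D$, and its values at $a=1,\dots,n$ depend only on the restriction of $f$ to $I'$. Lemma~\ref{lem:step} and Plancherel's theorem give
\[
|\langle\nu,f\rangle|^2=|g(0)|^2\le\rho\sum_{a=1}^n|g(a)|^2\le\rho\,\|\widehat\nu\|_\infty^2\sum_{I'}|f|^2 .
\]
Combine the last two displays, and use $2n\rho=32D^2\log n$ and $32\exp(1)<90$.
\end{proof}

\begin{lemma}[Gaussian Sums]\label{lem:gauss}
Let $a\ge\lambda\ge1$, $t_0\in\R$, and $g_a(t)=a^{-1}\exp(-\pi t^2/a^2)$. The following hold with absolute implied constants, where all sums run over integers.
\begin{itemize}
\item[(a)] If $|\theta|\le1/2$, then $\sum_tg_a(t-t_0)\e(\theta t)=\e(\theta t_0)\exp(-\pi a^2\theta^2)+O(\exp(-\pi\lambda^2/4))$.
\item[(b)] $\sum_{|t-t_0|>\lambda a}g_a(t-t_0)=O(\exp(-\pi\lambda^2/2))$ and $\sum_tg_a(t-t_0)(t-t_0)^2=O(a^2)$.
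\item[(c)] If $0<|\omega|\le1/2$ and $\gamma,\gamma'\in\R$, then
\[
\Big|\sum_{t,t'}g_a(t)g_a(t')\,\e(\gamma t+\gamma't'+\omega tt')\Big|=O\Big(\frac1a+|\omega|+\frac1{a^2|\omega|}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For every real $\theta$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_tg_a(t-t_0)\e(\theta t)=\sum_{l}\e((\theta-l)t_0)\exp(-\pi a^2(\theta-l)^2).
\end{equation}
Separating the term $l=0$ proves (a). For (b), write $g_a(t)=\sqrt2\,g_{\sqrt2a}(t)\exp(-\pi t^2/(2a^2))$, and use that $g_{\sqrt2a}(\cdot-t_0)$ has total weight $O(1)$.

For (c), summing over $t'$ by \eqref{eq:poisson} bounds the left side by $\sum_tg_a(t)\psi(t)$, where
\[
\psi(t)=\sum_l\exp(-\pi a^2(\gamma'+\omega t-l)^2).
\]
As $t$ ranges over a run of $\lfloor1/|\omega|\rfloor$ consecutive integers and $l$ ranges over $\Z$, the numbers $\gamma'+\omega t-l$ are $|\omega|$-separated. The sum of $\psi$ over such a run is therefore $O(1+1/(a|\omega|))$. For each $i\ge0$, the set $\{t:ia\le|t|<(i+1)a\}$ is covered by $O(1+a|\omega|)$ runs, and $g_a\le\exp(-\pi i^2)/a$ on it. Summing over $i$ gives the bound $O\big(a^{-1}(1+a|\omega|)(1+1/(a|\omega|))\big)$, which is (c).
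\end{proof}

\begin{lemma}[Orderings with Low Crossing Number~\citep{chazelle1989}]\label{lem:cw}
For every $d\ge2$, there is a constant $C'_d$ with the following property. Any $m$ points of $\R^d$ can be ordered so that, for every half-space, at most $C'_d\,m^{1-1/d}$ consecutive pairs have exactly one member in that half-space. Repeated points are allowed and are placed consecutively.
\end{lemma}

\end{document}
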